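# Tightening the Bethe Approximation: When Does the Exact Marginal Polytope Make It Worse?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe approximation alters the entropy and relaxes the marginal polytope. We ask whether the relaxation can be essential to its accuracy on large models. For the complete graph with independent random couplings at inverse temperature $\beta<1$, the usual Bethe estimate of $\log Z$ has bounded error, and the cycle inequalities leave it unchanged. The marginal polytope also leaves it unchanged if $\beta<\frac12$, but creates an error linear in the number of variables if $\beta>\frac12$. Near the threshold, this error is asymptotic to $\frac{128}{105\pi}(\beta-\frac12)^{7/2}$ per variable, for every symmetric sub-Gaussian coupling distribution. The main tool is a deterministic spectral test for membership of the marginal polytope, proved by constructing a sampler.

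## 1 INTRODUCTION

The Bethe free energy, whose stationary points are the fixed points of belief propagation (Yedidia et al., 2005), is normally minimized over locally consistent pseudo-marginals. Adding constraints that true marginals must satisfy is a well established way to improve variational inference (Sontag and Jaakkola, 2007).

Weller, Tang, Sontag and Jebara (2014) separated the two parts of the Bethe approximation by minimizing the same objective over the local, cycle and marginal polytopes. On complete graphs with random couplings of both signs, they found that tightening helped greatly and that the two tighter polytopes gave similar answers. They also constructed a triangle on which the entropy and polytope errors partly cancel, so that tightening harms the partition function.

We show that such cancellation is typical of large complete graphs over a range of coupling strengths, and that it is then almost perfect. We answer three questions for models without singleton potentials.

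- Up to what coupling strength is the Bethe optimum realized by a joint distribution?
- Do the cycle inequalities detect when it ceases to be realizable?
- Beyond that point, how much accuracy is lost by enforcing global consistency?

The main difficulty is to prove that a given point in dimension $\binom n2$ lies exactly in the marginal polytope. Taking signs of a Gaussian vector (Goemans and Williamson, 1995) realizes the Bethe optimum only up to $\beta=1/\pi$. Hansen (2026) recently proved that a uniformly random correlation matrix is realizable by signs with probability tending to one. That result concerns a different ensemble and does not supply a test for a given matrix. Our test requires no randomness in the matrix, and it reaches the true threshold.

After the preliminaries in §2, we state the main result in §3. The local and cycle polytopes are treated in §4, the membership test in §5, and the cost of tightening in §6. We conclude in §7. Further related work is noted where it is used, and the proofs of the lemmas are in the Appendix.

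## 2 NOTATION AND PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{tr}_n=\frac1n\operatorname{tr}$. In a matrix equation, $o(1)$ refers to the operator norm. An event holds *whp* if its probability tends to one as $n\to\infty$.

### 2.1 BETHE APPROXIMATION OVER THREE POLYTOPES

Consider the model on the complete graph given by
$$p(\sigma)=\frac1Z\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad \sigma\in\{-1,1\}^n .$$
The edge weights of Weller et al. (2014) are $W_{ij}=4J_{ij}$. A pseudo-marginal is a pair $(m,c)$ with edge tables
$$\mu_{ij}(\sigma_i,\sigma_j)=\tfrac14(1+m_i\sigma_i+m_j\sigma_j+c_{ij}\sigma_i\sigma_j).$$

- The *local polytope* requires these tables to be nonnegative.
- The *cycle polytope* also requires $\sum\frac12(1\pm c_{ij})\ge1$ around every cycle, for every choice of an odd number of plus signs.
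- The *marginal polytope* requires the tables to come from one joint distribution.

Let $\mathrm{CUT}_n$ be the convex hull of the matrices $\sigma\sigma^T$. Then $(0,c)$ lies in the marginal polytope exactly when $(c_{ij})$, completed with a unit diagonal, lies in $\mathrm{CUT}_n$.

The negative Bethe free energy is
$$\Phi(m,c)=n\log2-\sum_i h(m_i)+\sum_{i<j}\big[J_{ij}c_{ij}-\mathcal I(\mu_{ij})\big],\tag{1}$$
where $\mathcal I$ is mutual information and
$$h(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a)\ \ge\ \tfrac{a^2}2+\tfrac{a^4}{12}.$$
Its maxima over the local, cycle and marginal polytopes are denoted $\log Z_B\ge\log Z_{BC}\ge\log Z_{BM}$. The point $\mu^B$ with $m=0$ and $c_{ij}=\tanh J_{ij}$ is stationary, with value
$$\Phi_0=n\log2+\sum_{i<j}\log\cosh J_{ij}.$$

The Bethe entropy is at most $n\log 2$ and vanishes at a point mass. Hence both $\log Z$ and $\log Z_{BM}$ exceed $\max_\sigma\sum_{i<j} J_{ij}\sigma_i\sigma_j$ by an amount in $[0,n\log2]$, and
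$$|\log Z-\log Z_{BM}|\le n\log2.\tag{2}$$

### 2.2 RANDOM COUPLINGS

Let $J=\beta X$, where $X$ is symmetric with zero diagonal and the variables $\sqrt n X_{ij}$, $i<j$, are independent with a fixed symmetric sub-Gaussian law of variance one. This is the Sherrington-Kirkpatrick model. Uniform weights $W_{ij}\sim U[-y,y]$ correspond to $\beta=y\sqrt{n/48}$.

We take the couplings for all $n$ from one infinite array. Almost surely, $\|X\|\to2$ and the spectral distribution of $X$ tends to the semicircle law $\nu$ on $[-2,2]$ (Bai and Silverstein, 2010). For $\beta<1$, Aizenman et al. (1987) proved that $\log Z-\Phi_0$ converges in distribution to a Gaussian variable.

### 2.3 DELOCALIZED MATRICES

A sequence of symmetric $n\times n$ matrices $A$ is *delocalized* if $\|A\|=O(1)$ and, for every fixed $k\ge1$ and $\epsilon>0$,
$$\max_{i,j}\big|(A^k)_{ij}-\delta_{ij}\operatorname{tr}_nA^k\big|=O(n^{-1/2+\epsilon}).$$
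This entrywise condition appears in Wang et al. (2024, Proposition 2.7). A fixed polynomial of a delocalized sequence is delocalized.

**Lemma 1.** *Almost surely, $X$ is delocalized.*

## 3 THE THRESHOLD

**Theorem 2.** *Fix $0<\beta<1$. Whp, $\mu^B$ is the unique Bethe optimum over the local polytope and $Z_{BC}=Z_B$. The error $\log Z_B-\log Z$ is bounded in probability. Further:*

*(a) If $\beta<\frac12$, then whp $\mu^B$ lies in the marginal polytope, so that $Z_{BM}=Z_B$.*

*(b) If $\beta>\frac12$, there are constants $0<\Delta_-(\beta)\le\Delta_+(\beta)$ such that whp*
$$\Delta_-(\beta)\le\frac{\log Z-\log Z_{BM}}n\le\Delta_+(\beta).$$

*(c) These constants may be chosen so that, as $\beta\downarrow\frac12$,*
$$\Delta_\pm(\beta)\sim\frac{128}{105\pi}\Big(\beta-\frac12\Big)^{7/2}.$$

Remarks: (i) For $\frac12<\beta<1$, the entropy approximation alone has an error of order $n$, and the relaxation cancels it to within $O(1)$. (ii) For uniform weights, this range is $\sqrt{12/n}<y<\sqrt{48/n}$. (iii) Tightening does help at strong coupling, as Weller et al. (2014) observed. Indeed, $\log Z\le n\log2+\frac n2\|J\|$ gives $\log Z_B-\log Z\ge n(\beta^2/4-\beta-o(1))$, which exceeds the bound (2) for $\beta\ge5$.

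## 4 LOCAL AND CYCLE POLYTOPES

Since $\Phi$ need not be concave, we must rule out optima with $m\neq0$. Let $c^*_{ij}(m)$ maximize (1) for given $m$.

**Lemma 3.** *For $\beta<1$ there is $\kappa>0$ such that whp, throughout the local polytope,*
$$\Phi_0-\Phi(m,c)\ge\kappa|m|^2+\frac12\sum_{i<j}\big(c_{ij}-c^*_{ij}(m)\big)^2 .$$
*For $\beta\le0.54$ one may take $\kappa=\frac1{10}$.*

Thus $\mu^B$ is the unique optimum and $\log Z_B=\Phi_0$. The error is bounded in probability by the result of Aizenman et al. (1987). Whp all $|\tanh J_{ij}|\le\frac13$, so every term of every cycle inequality is at least $\frac13$. Hence $Z_{BC}=Z_B$, which proves the opening claims of Theorem 2.

## 5 A TEST FOR THE MARGINAL POLYTOPE

**Theorem 4.** *Let $A$ be a deterministic delocalized sequence with $\liminf\lambda_{\min}(A)>0$ and*
$$\limsup_{n\to\infty}\ \operatorname{tr}_nA^{-1}<\frac{\pi}{\pi-2}\approx2.75.$$
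*If $C$ is symmetric with unit diagonal and $\|C-A\|\to0$, then $C\in\mathrm{CUT}_n$ for all large $n$.*

Remarks: The trace condition says that linear regression on all the other variables explains less than a fraction $2/\pi$ of the variance of each variable. The test applies to explicit matrices. For example, let $S$ be a symmetric conference matrix scaled so that $S^2=I$. Then $I+\beta S\in\mathrm{CUT}_n$ for $0\le\beta<\sqrt{2/\pi}$ and large $n$, whereas Gaussian signs reach only $2/\pi$.

*Proof of Theorem 2(a).* Take $A=I+\beta X$, and let $C$ have off-diagonal entries $\tanh J_{ij}$. Almost surely, $A$ is delocalized, $\lambda_{\min}(A)\to1-2\beta>0$, and $\|C-A\|\le\max_i\sum_j|J_{ij}|^3\to0$. Also
$$\operatorname{tr}_nA^{-1}\to\int\frac{d\nu(\lambda)}{1+\beta\lambda}=\frac2{1+\sqrt{1-4\beta^2}}<2.$$
Theorem 4 applies. ∎

### 5.1 ROUNDING WITH FEEDBACK

Taking the sign of a Gaussian variable of variance $2/\pi$ adds an error of variance $1-2/\pi$ that is uncorrelated with the input (Bussgang, 1952). When weakly correlated variables are rounded all at once, these errors act as white noise and prevent small eigenvalues. We instead round in blocks, and pass each error forward so that it contributes to the desired covariance.

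Such feedback is the principle of sigma-delta modulation (Inose and Yasuda, 1963), and feedback through an $LDL^T$ factor is used for quantization by Chee et al. (2023). Other sequential samplers for prescribed binary correlations were given by Boufounos (2007) and Schäfer (2012).

For small $\delta>0$ and a standard Gaussian variable $\gamma$, put
$$\phi(x)=\mathbb E\operatorname{sign}(x+\delta\gamma),\quad \psi(x)=\phi(x)-x,\quad s=\tfrac2\pi-\delta^2,\quad \tau=\mathbb E\psi(\sqrt s\gamma)^2 .$$
Then $\mathbb E\phi'(\sqrt s\gamma)=2/\sqrt{2\pi(s+\delta^2)}=1$. Hence
$$\mathbb E\psi'(\sqrt s\gamma)=0,\qquad \tau=\mathbb E\phi(\sqrt s\gamma)^2-s\to1-\tfrac2\pi\ \text{ as }\delta\to0.\tag{3}$$

Suppose $B$ is delocalized and satisfies
$$\liminf\lambda_{\min}(B)>0,\qquad \operatorname{tr}_nB\to s+\tau,\qquad\limsup\operatorname{tr}_nB^{-1}<1/\tau.\tag{4}$$
For an ordered partition of the indices into $r$ blocks, let $P_1,\dots,P_r$ be the coordinate projections. Call a bounded sequence of matrices *flat* if, uniformly, its off-diagonal entries are $o(1)$ and its diagonal entries within each block differ by $o(1)$.

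**Lemma 5.** *There is a fixed $r$ and, for each large $n$, a partition into $r$ blocks and a decomposition*
$$B=U^2+\tau(I+N)(I+N)^T.$$
*Here $N$ is strictly block lower triangular, $U$ is symmetric, $\|U\|$ and $\|U^{-1}\|$ are bounded, and $N$, $U^2$ and all $NP_aN^T$ are flat.*

Draw $g\sim\mathcal N(0,I_n)$ and define, one block at a time,
$$y=Ug+Nw,\qquad w=\psi(y),\tag{5}$$
where $\psi$ acts coordinatewise.

**Lemma 6.** *We have $\mathbb E\,wg^T=o(1)$ and $\mathbb E\,ww^T=\tau I+o(1)$.*

Remarks: Nonlinearities with mean derivative zero, as in (3), are familiar in approximate message passing (Dudeja et al., 2023; Wang et al., 2024). Those works describe the empirical distribution of the coordinates. Exact membership of $\mathrm{CUT}_n$ needs control of the covariance in every direction, which is what Lemma 6 provides.

### 5.2 FROM APPROXIMATE TO EXACT MEMBERSHIP

*Proof of Theorem 4.* Note that $\operatorname{tr}_nA\to1$. By (3), for sufficiently small fixed $\eta,\delta>0$, the matrix
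$$B=(s+\tau)I+\frac{A-I}{1-\eta}$$
satisfies (4). Since $\phi(y)=Ug+(I+N)w$, Lemmas 5 and 6 give $\mathbb E\,\phi(y)\phi(y)^T=B+o(1)$.

Given $y$, draw independent signs $\sigma_i$ with means $\phi(y_i)$. This preserves the off-diagonal second moments and changes the diagonal from $s+\tau+o(1)$ to one. Therefore
$$\tilde C:=\mathbb E\,\sigma\sigma^T=I+\frac{A-I}{1-\eta}+o(1),\qquad \tilde C\in\mathrm{CUT}_n .$$
It follows that $C=(1-\eta)\tilde C+\eta(I+E)$, where $E$ has zero diagonal and $\|E\|\to0$.

To realize $I+E$ we use the sine series, as in Krivine (1979). Hansen (2026) makes a similar correction in the Frobenius norm. The operator norm is submultiplicative for entrywise products, so the matrix with entries $\sin(\frac\pi2E_{ij})$ has norm at most $\sinh(\frac\pi2\|E\|)<1$ for large $n$. Adding $I$ to it gives a Gaussian covariance matrix. By the arcsine law, the signs of that Gaussian vector have second moment matrix $I+E$. Convexity gives $C\in\mathrm{CUT}_n$. ∎

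## 6 THE COST OF TIGHTENING

We now prove parts (b) and (c) of Theorem 2. By §4, it is enough to estimate $\Phi_0-\log Z_{BM}$. Let $\epsilon=2\beta-1>0$, write $x_-=\max(-x,0)$, and set
$$\Delta_0=\frac14\int(1+\beta\lambda)_-^2\,d\nu(\lambda)>0.$$
With $u=\lambda+2$, we have $1+\beta\lambda=\beta u-\epsilon$, and the density of $\nu$ is asymptotic to $\sqrt u/\pi$ as $u\to0$. Hence, as $\epsilon\to0$,
$$\Delta_0\sim\frac1{4\pi}\int_0^{\epsilon/\beta}(\epsilon-\beta u)^2\sqrt u\,du=\frac{4\,\epsilon^{7/2}}{105\pi\beta^{3/2}}\sim\frac{128}{105\pi}\Big(\beta-\frac12\Big)^{7/2}.\tag{6}$$

### 6.1 LOWER BOUND

Let $(m,c)$ lie in the marginal polytope, so that its covariance matrix $\Sigma$ is positive semidefinite. Put $V=\operatorname{diag}(1-m_i^2)$, and let $E$ have entries $c_{ij}-c_{ij}^*(m)$ and zero diagonal. By expansion (8) in the Appendix,
$$\Sigma=V+\beta VXV+E+R,\qquad \|R\|_F^2=O\Big(\sum J_{ij}^4\Big)=o(n).$$

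We test $\Sigma$ against the spectral negative part $M=(I+\beta X)_-\succeq0$. This matrix satisfies
$$\|M\|\to\epsilon,\qquad \|M\|_F^2=4n\Delta_0+o(n),\qquad\langle M,I+\beta X\rangle=-\|M\|_F^2.$$
We have $V\preceq I$, and the trace norm of $VXV-X$ is at most $2\|X\||m|^2$. Thus $\langle M,\Sigma\rangle\ge0$ implies
$$\langle M,E\rangle\ge\|M\|_F^2-4\beta\epsilon|m|^2-o(n).$$

Take $\theta=\min(1,\kappa/(2\beta\epsilon))$. By Lemma 3 and $\|E-\theta M\|_F^2\ge0$, uniformly over the marginal polytope,
$$\Phi_0-\Phi(m,c)\ge\kappa|m|^2+\frac\theta2\langle M,E\rangle-\frac{\theta^2}4\|M\|_F^2\ge(2\theta-\theta^2)\,n\Delta_0-o(n).\tag{7}$$
Together with (2), this proves (b). For $\beta\le0.54$ we have $2\beta\epsilon<\frac1{10}$, so $\theta=1$. By (6), this gives the lower bound in (c).

### 6.2 UPPER BOUND

Let $f$ be a polynomial that is positive on $[-2,2]$, with $\int f\,d\nu=1$ and $\int d\nu/f<\pi/(\pi-2)$. By Lemma 1 and Theorem 4, the point with $m=0$ and $c_{ij}=f(X)_{ij}$ lies in the marginal polytope whp. Each edge contributes
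$$\log\cosh J_{ij}-J_{ij}c_{ij}+h(c_{ij})=\tfrac12(c_{ij}-J_{ij})^2+O(c_{ij}^4+J_{ij}^4)$$
to $\Phi_0-\Phi$. The remainders sum to $o(n)$ by delocalization, so
$$\Phi_0-\log Z_{BM}\le\frac n4\int(f-1-\beta\lambda)^2d\nu+o(n).$$
By uniform approximation, this bound extends to continuous $f$ satisfying the same conditions.

Choose $f=f_0/\int f_0\,d\nu$, where $f_0=\max(1+\beta\lambda,\epsilon^{5/4})$. The function $f_0$ differs from $1+\beta\lambda$ only within $\{u\le4\epsilon\}$, a set of mass $O(\epsilon^{3/2})$. Hence $\int f_0\,d\nu=1+O(\epsilon^{5/2})$.

That set contributes $O(\epsilon^{1/4})$ to $\int d\nu/f_0$. Outside it, $f_0\ge u/4$, so dominated convergence gives
$$\int \frac{d\nu}f\to\int\frac{d\nu}{1+\lambda/2}=2\qquad(\epsilon\to0).$$
Thus $f$ is admissible for small $\epsilon$. Finally,
$$\|f-1-\beta\lambda\|_{L^2(\nu)}\le2\sqrt{\Delta_0}+O(\epsilon^2),$$
and $\sqrt{\Delta_0}$ has order $\epsilon^{7/4}$. The upper bound therefore matches (6), which completes the proof of Theorem 2. ∎

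Remarks: For $\beta\le0.54$, the comparison of $Z_{BM}$ with $Z_B$ makes no further use of randomness, including in Lemma 3. The threshold and the $7/2$ law for $\log(Z_B/Z_{BM})$ hold for every delocalized sequence $X$ with zero diagonal, $\|X\|\to2$ and limiting spectrum $\nu$.

## 7 CONCLUSIONS

On complete graphs with random couplings, the Bethe optimum leaves the marginal polytope at half the coupling strength of the spin glass transition. Between those two points, its estimate of $\log Z$ is accurate only because inconsistent pseudo-marginals are permitted. No cycle inequality detects the inconsistency, so the similarity between the cycle and marginal polytopes seen on small models does not persist on large ones.

We have not determined the exact cost at a fixed $\beta>\frac12$, the coupling at which tightening begins to help, or the effect of singleton potentials. We also do not know the best constant in Theorem 4.

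## References

M. Aizenman, J. Lebowitz, and D. Ruelle. Some rigorous results on the Sherrington-Kirkpatrick spin glass model. *Comm. Math. Phys.*, 112, 1987.

Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

P. Boufounos. Generating binary processes with all-pole spectra. In *ICASSP*, 2007.

J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT technical report, 1952.

S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143, 2009.

J. Chee, Y. Cai, V. Kuleshov, and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. In *NeurIPS*, 2023.

R. Dudeja, Y. Lu, and S. Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 51, 2023.

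M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42, 1995.

P. R. Hansen. The cut polytope inside the elliptope: The geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577, 2026.

H. Inose and Y. Yasuda. A unity bit coding method by negative feedback. *Proc. IEEE*, 51, 1963.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31, 1979.

I. Nourdin and G. Peccati. Cumulants on the Wiener space. *J. Funct. Anal.*, 258, 2010.

C. Schäfer. On parametric families for sampling binary data with specified mean and correlation. arXiv:1111.0576, 2012.

D. Sontag and T. Jaakkola. New outer bounds on the marginal polytope. In *NIPS*, 2007.

D. Thouless, P. Anderson, and R. Palmer. Solution of 'Solvable model of a spin glass'. *Phil. Mag.*, 35, 1977.

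J. Tropp. The random paving property for uniformly bounded matrices. *Studia Math.*, 185, 2008.

T. Wang, X. Zhong, and Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.*, 2024. arXiv:2206.13037.

A. Weller, K. Tang, D. Sontag, and T. Jebara. Understanding the Bethe approximation: When and how can it go wrong? In *UAI*, 2014.

M. Welling and Y. Teh. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *UAI*, 2001.

J. Yedidia, W. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inform. Theory*, 51, 2005.

## APPENDIX

### A PROOF OF LEMMA 1

Fix a pair of indices $S$. Let $\tilde X$ be $X$ with those rows and columns deleted, and let $Y$ be the $(n-2)\times2$ off-diagonal block. The corner $(X^k)_{SS}$ is a fixed polynomial in $X_{SS}$ and the matrices $Y^T\tilde X^lY$, $0\le l\le k-2$.

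Condition on $\tilde X$, with $\|\tilde X\|\le3$, and let $0<\epsilon<\frac12$. By the Hanson-Wright inequality, each $Y^T\tilde X^lY$ is within $n^{-1/2+\epsilon}$ of $\frac1n\operatorname{tr}(\tilde X^l)I_2$, except with probability $\exp(-\Omega(n^{2\epsilon}))$. The event $\|X_{SS}\|>n^{-1/2+\epsilon}$ obeys the same bound.

By a union bound and Borel-Cantelli, almost surely every $2\times2$ principal submatrix of $X^k$ is within $O(n^{-1/2+\epsilon})$ of a scalar matrix. This bounds the off-diagonal entries and the differences between diagonal entries, as required. ∎

### B PROOF OF LEMMA 3

**Eliminating the edges.** The second derivative of (1) in $c_{ij}$ is $-\frac1{16}\sum_{\sigma_i,\sigma_j}\mu_{ij}(\sigma_i,\sigma_j)^{-1}\le-1$. If $m_i$ or $m_j$ is $\pm1$, then $c_{ij}$ is forced. So it suffices to prove $\Phi(m,c^*)-\Phi_0\le-\kappa|m|^2$.

Put $q_i=(1+m_i)/2$, $\alpha=e^{4J_{ij}}-1$ and $Q=1+\alpha(q_i+q_j)$. By Welling and Teh (2001), the optimal table has
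$$\mu_{ij}(1,1)=\frac{2(1+\alpha)q_iq_j}{Q+\sqrt{Q^2-4\alpha(1+\alpha)q_iq_j}}.$$
This is analytic in $(J_{ij},m_i,m_j)$ near $\{0\}\times[-1,1]^2$. Expanding in $J_{ij}$ gives
$$c^*_{ij}=m_im_j+J_{ij}(1-m_i^2)(1-m_j^2)+J_{ij}^2\,\omega(J_{ij},m_i,m_j).\tag{8}$$
The function $\omega$ is smooth and unchanged when both means change sign. Therefore $\omega(J,a,b)-\omega(J,0,0)=O(a^2+b^2)$.

The optimized edge term vanishes at $J_{ij}=0$ and has derivative $c^*_{ij}$ in $J_{ij}$. Let $u_i=m_i^2$ and $S=(J_{ij}^2)$. The row sums of $S$ are $\beta^2(X^2)_{ii}=\beta^2+o(1)$, and $\max|J_{ij}|\to0$. Integrating (8) gives, uniformly in $m$,
$$\Phi(m,c^*)-\Phi_0=\frac\beta2m^TXm-\sum_ih(m_i)-\frac{\beta^2}2|m|^2+\frac14u^TSu+o(1)|m|^2.\tag{9}$$
Using $\|X\|\to2$ and the lower bound on $h$, this is at most
$$-\Big(\frac{(1-\beta)^2}2-o(1)\Big)|m|^2+\frac14u^TSu-\frac1{12}|u|^2.\tag{10}$$
If $\beta\le0.54$, then $\|S\|<\frac13$ for large $n$ and $(1-\beta)^2/2>\frac1{10}$. This proves the lemma in that range.

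**General $\beta<1$.** The norm bound for Wigner matrices, applied to the centered squares, gives $S=\beta^2\mathbf 1\mathbf 1^T/n+o(1)$. With $q=|m|^2/n$, we get $u^TSu=(\beta^2q+o(1))|m|^2$. Hence (10) settles the case $q\le q_0:=(1-\beta)^2$.

For $q\ge q_0$, (9) reduces to the functional of Thouless et al. (1977). It remains to show that
$$M_n=\frac1n\max_{q\ge q_0}\Big[\frac\beta2m^TXm-\sum_ih(m_i)+n\beta^2\Big(\frac{q^2}4-\frac q2\Big)\Big]$$
is whp below a negative constant. The Efron-Stein inequality gives $\operatorname{Var}M_n=O(1/n)$, so we need only bound the mean.

We may assume Gaussian couplings, by Lindeberg replacement as in Chatterjee (2005). In detail, round the coordinates of $m$ away from zero to a fixed fine grid, which changes $\mathbb EM_n$ by an arbitrarily small amount. Replace the maximum by a log-sum-exp with parameter $n^{1/8}$, at a cost of $O(n^{-1/8})$. The third derivative of the result in each $X_{ij}$ is $O(n^{-3/4})$, so replacing all the couplings costs $O(n^2n^{-3/2}n^{-3/4})=o(1)$. Adding independent $\mathcal N(0,2/n)$ diagonal entries costs a further $o(1)$.

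Now $\frac12m^TXm$ is a Gaussian process with covariance $(m\cdot m')^2/(2n)$. Compare it with $|m|\,(g\cdot m)/\sqrt n$, where $g\sim\mathcal N(0,I_n)$. The mean squared increments of the second process exceed those of the first by
$$\frac1{2n}\Big[(|m|^2-|m'|^2)^2+2(|m||m'|-m\cdot m')^2\Big]\ge0.$$
Apply the Sudakov-Fernique inequality. The empirical law of the $g_i$ converges to $\mathcal N(0,1)$ in expected Wasserstein distance, so $\limsup\mathbb EM_n\le\max_{q\ge q_0}\Theta$, where
$$\Theta=\beta\sqrt q\,\mathbb E[\gamma x]-\mathbb Eh(x)+\beta^2\Big(\frac{q^2}4-\frac q2\Big),\qquad q=\mathbb Ex^2 .$$
Here $\Theta$ is a continuous function on the compact set of joint laws of $\gamma\sim\mathcal N(0,1)$ and $x\in[-1,1]$. It vanishes when $q=0$. It is therefore enough to show that no global maximizer has $q>0$.

**The scalar problem.** Suppose that a maximizer has $q>0$. Set
$$\rho=\mathbb E[\gamma x]/\sqrt q\le1,\qquad \lambda=\beta^2(1-q)-\beta\rho,$$
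so that $1+\lambda>\beta^2(1-q)\ge0$. Differentiating along mixtures with other laws shows that $x$ almost surely maximizes the strictly concave function $\beta\sqrt q\,\gamma x-h(x)-\lambda x^2/2$. Thus
$$\operatorname{artanh}x+\lambda x=\beta\sqrt q\,\gamma .$$
Put $v=1-x^2$. Gaussian integration by parts gives $\rho=\beta\,\mathbb E[v/(1+\lambda v)]$. Since $\mathbb Ev=1-q$, the definition of $\lambda$ becomes
$$\lambda=\lambda\,\beta^2\,\mathbb E\frac{v^2}{1+\lambda v}.$$
But $v/(1+\lambda v)\le1/(1+\lambda)$, so the factor multiplying $\lambda$ on the right is at most $\beta^2(1-q)/(1+\lambda)<1$. Hence $\lambda=0$. Then $q=\mathbb E\tanh^2(\beta\sqrt q\,\gamma)\le\beta^2q<q$, a contradiction. ∎

### C PROOF OF LEMMA 5

Choose $\tau'>\tau$ with $\limsup\operatorname{tr}_nB^{-1}<1/\tau'$. Assign the indices independently and uniformly to $r$ blocks.

**Diagonal blocks.** We use the Bourgain-Tzafriri paving theorem in the form of Tropp (2008, Theorem 5). For each $\epsilon>0$ there is $r$ such that, for large $n$, every unit-norm matrix $M$ with entries bounded by $(\log n)^{-2}$ satisfies
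$$(\mathbb E\|P_aMP_a\|^p)^{1/p}\le\epsilon,\qquad p=2\lceil\log n\rceil.$$
Approximate $B^{-1}$ in norm by a fixed polynomial $f(B)$. The matrix $f(B)-\operatorname{tr}_nf(B)\,I$ has bounded norm and entries $O(n^{-1/3})$. Either its norm is already below $\epsilon$, or the theorem applies after rescaling. By Markov's inequality, a suitable fixed $r$ gives $\|P_aB^{-1}P_a\|\le1/\tau'$ for all $a$, whp.

**Flatness.** Consider a word $P_aB^{l_0}P_{a_1}B^{l_1}\cdots P_{a_k}B^{l_k}P_{a'}$. Modulo a bounded linear combination of words with fewer factors, it equals
$$P_aM_0D_1M_1\cdots D_kM_kP_{a'},\qquad M_j=B^{l_j}-\operatorname{tr}_n(B^{l_j})I,\quad D_j=P_{a_j}-I/r.$$
Expand the sixth moment of an entry of $M_0D_1\cdots D_kM_k$. A term vanishes unless every value among its $6k$ summation indices occurs at least twice. The moment is therefore
$$O\big(n^{3k}\,n^{6(k+1)(-1/2+\epsilon)}\big)=o(n^{-2})$$
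for small $\epsilon$, so the largest entry tends to zero in probability.

By induction on the number of factors, each word is flat in probability. There are countably many words, so a diagonal argument gives deterministic partitions for which all words are flat and the paving bound holds.

**Factorization.** Let $B_{\le a}^{-1}$ be the inverse of the restriction of $B$ to the first $a$ blocks, padded with zeros. In the block factorization $B=LDL^T$, we have
$$L=I+N=\sum_aB\,B_{\le a}^{-1}P_a,\qquad P_aD^{-1}P_a=P_aB_{\le a}^{-1}P_a\preceq P_aB^{-1}P_a .$$
Hence $D\succeq\tau'I$, and so $B-\tau LL^T\succeq(1-\tau/\tau')B$. Let $U$ be the positive square root of $B-\tau LL^T$. Both $U$ and $U^{-1}$ are bounded.

Each $B_{\le a}^{-1}$ can be approximated in norm, uniformly in $n$, by polynomials in $B$ and the projections. The same is then true of $N$, $NP_aN^T$ and $U^2$, so these are flat. ∎

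### D PROOF OF LEMMA 6

Write $\circ$ for the entrywise product and $M_i$ for row $i$ of a matrix $M$. Let $g_t=tg+\sqrt{1-t^2}\,g'$, with $g'$ an independent copy of $g$. All estimates are uniform in the indices and in $t\in[0,1]$.

We use three facts about smooth functions of a standard Gaussian vector. The first two are the interpolation formula and the $L^4$ Poincaré inequality:
$$\frac d{dt}\mathbb E[Y(g)Y'(g_t)]=\mathbb E\langle\nabla Y(g),\nabla Y'(g_t)\rangle,\tag{11}$$
$$\mathbb E(Y-\mathbb EY)^4=O(\mathbb E|\nabla Y|^4).\tag{12}$$
The third is the second order Poincaré inequality (Chatterjee, 2009, Theorem 2.2). The total variation distance from $Y$ to the Gaussian with the same mean and variance is at most
$$2\sqrt5\,(\mathbb E|\nabla Y|^4)^{1/4}(\mathbb E\|\nabla^2Y\|^4)^{1/4}/\operatorname{Var}Y.\tag{13}$$

Also, if $\|M\|=O(1)$, then $(M_{ij}^2)$ has bounded row and column sums, which gives
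$$\sum_i|M_i\circ z|^2=O(|z|^2),\qquad\sum_i|M_i\circ z|^4=O(\|z\|_4^4).\tag{14}$$

**Derivatives.** The maps $y$ and $w$ in (5) are odd in $g$, and $\psi$ has bounded derivatives of every positive order. Set
$$\Psi=\operatorname{diag}\psi'(y),\qquad G=\frac{\partial y}{\partial g}=(I-N\Psi)^{-1}U,\qquad\Gamma=(I-N\Psi)^{-1}N.$$
Since $(N\Psi)^r=0$, both $G$ and $\Gamma$ have bounded norm for every $g$. The matrix $\Gamma$ is strictly block lower triangular.

Abbreviate $\psi''(y)$ and $\psi'''(y)$ to $\psi''$ and $\psi'''$. The derivatives in a direction $p$ are
$$\partial_pG=\Gamma\operatorname{diag}(\psi''\circ Gp)\,G,\qquad\partial_p\Gamma=\Gamma\operatorname{diag}(\psi''\circ Gp)\,\Gamma.\tag{15}$$
For $k=2,3$ it follows that $\nabla^ky=\Gamma Q_k$ and $\nabla^kw=(I+\Psi\Gamma)Q_k$, where
$$\begin{aligned}Q_2[p,p']&=\psi''\circ Gp\circ Gp',\\ Q_3[p,p',p'']&=\psi'''\circ Gp\circ Gp'\circ Gp''+\sum_{\text{cyclic}}\psi''\circ Gp\circ\Gamma Q_2[p',p''].\end{aligned}\tag{16}$$
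In particular $\nabla y_i=G_i$, and the Hessian $H_i=\nabla^2y_i=G^T\operatorname{diag}(\Gamma_i\circ\psi'')G$ satisfies
$$\|H_i\|=O(\|\Gamma_i\|_4),\qquad \|H_i\|_F=O(1).$$

**The induction.** We prove by induction on $b$ that, with $w$ restricted to the first $b$ blocks,
$$\mathbb E\,wg^T=o(1),\qquad\mathbb E\,w(g)w(g_t)^T=\sum_{a\le b}k_a(t)P_a+o(1).\tag{17}$$
Here the $k_a(t)$ are bounded scalars, possibly depending on $n$, with $k_a(1)=\tau$. The lemma is the case $b=r$, $t=1$.

Assume (17) for $b-1$, which is vacuous when $b=1$. Discard the coordinates of $y$ and $w$ after block $b$. From now on $i$ denotes an index in block $b$, so column $i$ of $\Gamma$ is zero.

**Step 1: means.** By (5) and the induction hypothesis,
$$K(t):=\mathbb E\,y(g)y(g_t)^T=tU^2+\sum_{a<b}k_a(t)NP_aN^T+o(1)$$
on the retained coordinates. Thus $K(t)$ is flat. Since $U^2+\tau NN^T=B-\tau(I+N+N^T)$, we also have $K_{ii}(1)=s+o(1)$.

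Put $R_{ij}=\langle G_i(g),G_j(g_t)\rangle$. By (11),
$$K'_{ij}(t)=\mathbb ER_{ij},\qquad K''_{ij}(t)=\mathbb E\langle H_i(g),H_j(g_t)\rangle=O(1).$$
A function that is uniformly $o(1)$ on $[0,1]$ and has bounded second derivative has first derivative uniformly $o(1)$. Hence $\mathbb ER_{ij}=o(1)$ for $j\ne i$.

On the retained rows, $\mathbb EG=\mathbb E\,yg^T=U+o(1)$ and $\Gamma=GU^{-1}N$. Hence $\mathbb E\Gamma_{ij}=N_{ij}+o(1)=o(1)$ for all $j$.

**Step 2: fluctuations.** We claim that
$$\mathbb E\sum_j\Gamma_{ij}^4=o(1),\qquad\mathbb E\sum_{j\ne i}R_{ij}^4=o(1).\tag{18}$$
The rows of $\Gamma$ and $R$ have bounded Euclidean norm. By Step 1, the corresponding sums of fourth powers of the means are $o(1)$. We bound the fluctuations using (12).

By (15), $|\nabla\Gamma_{ij}|^2=O(\sum_l\Gamma_{il}^2\Gamma_{lj}^2)$, where $l$ runs over blocks after that of $j$. Let $\alpha_a$ be the contribution of block $a$ to the first sum in (18). Then (12) and (14) give
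$$\alpha_a\le o(1)+O\Big(\sum_{a'>a}\alpha_{a'}\Big).$$
Downward induction on $a$ proves the first claim. In particular, $\mathbb E\|H_i\|^4=o(1)$.

The gradient of $R_{ij}$ in $(g,g')$ has norm at most $|H_i(g)G_j(g_t)|+|H_j(g_t)G_i(g)|$. For the first term,
$$\sum_j|H_i(g)G_j(g_t)|^4=O(\|H_i\|^2\|H_i\|_F^2),$$
which has mean $o(1)$. The second term is $O(|\Gamma_j(g_t)\circ R_i|)$, and involves only those $R_{il}$ with $l$ in a block before that of $j$. By (12) and (14), the contribution of block $a$ to the second sum in (18) is at most $o(1)$ plus a constant times the contributions of earlier blocks. Upward induction proves the second claim.

**Step 3: single coordinates.** Apply (13) to linear combinations of $y_i(g)$ and $y_i(g_t)$. Their gradients are bounded, and the norms of their Hessians tend to zero in $L^4$. Along any subsequence on which the covariance of this pair converges, the pair therefore converges to a centered Gaussian vector. A combination whose variance tends to zero needs no estimate.

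Fourth moments are bounded by (12), so expectations of continuous functions of quadratic growth converge too. Using (3) and the flatness of $K(t)$, we obtain
$$\mathbb E\psi'(y_i)=o(1),\qquad\mathbb E\,w_i(g)w_i(g_t)=k_b(t)+o(1),\tag{19}$$
where $k_b(t)$ does not depend on $i$ and $k_b(1)=\tau$.

**Step 4: all directions.** Let $v$ be a unit vector, and let $F$ be either $v\cdot g$ or $v\cdot w$. We estimate the vector with entries $\mathbb E\,w_i(g)F(g_t)$, uniformly in $v$. The method is iterated integration by parts, as in Nourdin and Peccati (2010).

Define
$$T_tY(g)=\mathbb E[Y(g_t)\mid g],\qquad \mathcal D_iY=\int_0^1\langle G_i,T_u\nabla Y\rangle\,du.$$
Integrating (11) gives
$$\mathbb E[f(y_i)Y]=\mathbb Ef(y_i)\,\mathbb EY+\mathbb E[f'(y_i)\mathcal D_iY].$$
In particular, $\mathbb E\mathcal D_iY=\mathbb E[y_iY]$. Apply the identity with $f=\psi,\psi',\psi''$ in turn. Since $\mathbb E\psi(y_i)=\mathbb E\psi''(y_i)=0$ by oddness,
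$$\mathbb E[w_iT_tF]=\mathbb E\psi'(y_i)\,\mathbb E[y_iT_tF]+\mathbb E[\psi'''(y_i)\,\mathcal D_i^3T_tF].\tag{20}$$
The first term, as a vector indexed by $i$, has norm $o(1)$. This follows from (19), because $\|K(1)\|$ and $\operatorname{Var}F$ are bounded.

For the second term, use the product rule and $\nabla T_u=uT_u\nabla$. This expresses $\mathcal D_i^3T_tF$ as an integral over $[0,1]^3$ of conditional expectations of six terms, with weights in $[0,1]$. Each term has one of the forms
$$\nabla^2F[G_i,H_iG_i],\qquad H_i[\nabla F,H_iG_i],\qquad\nabla^3y_i[\nabla F,G_i,G_i],\qquad\nabla^3F[G_i,G_i,G_i].$$
Each factor is evaluated at one of four standard Gaussian vectors $g^1,\dots,g^4$, any two of which are distributed as $(g,g_u)$ for some $u$.

Let $R,R',R''$ stand for matrices of the form $G(g^k)G(g^l)^T$, all of bounded norm. Let $\hat R_i$ be the row $R_i$ with its $i$th entry set to zero. Let $\eta_i$ be the largest of the finitely many norms $\|\hat R_i\|_4$ and $\|\Gamma_i(g^k)\|_4$. By (18), $\mathbb E\eta_i^2=o(1)$. Moreover,
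$$\|H_i\|,\quad|\Gamma_i\circ R_i|,\quad|\hat R_i\circ\hat R_i'|\quad\text{are all }O(\eta_i).$$

Call a term *negligible* if it is $O(\eta_i|M_i\circ z|)$, where $M$ and $z$ have bounded norm and do not depend on $i$. By Cauchy-Schwarz and (14),
$$\sum_i\big(\mathbb E\,\eta_i|M_i\circ z|\big)^2\le\max_i\mathbb E\eta_i^2\cdot\mathbb E\sum_i|M_i\circ z|^2=o(1).$$
So a negligible term contributes a vector of norm $o(1)$ to (20).

For $k=2,3$ we have $\nabla^kF=\zeta\cdot Q_k$. Here $\zeta=0$ if $F=v\cdot g$, and $\zeta=v+\Gamma^T\Psi v$ if $F=v\cdot w$. In the latter case $\zeta_i=v_i$, since column $i$ of $\Gamma$ is zero. Put $z=G\nabla F$. Both $\zeta$ and $z$ have bounded norm. We now check the four forms.

1. The first is $O(\|H_i\|\,|\zeta\circ R_i|)$, which is negligible.

2. The second is $O(\|H_i\|\,|\Gamma_i\circ z|)$, which is negligible.

3. By (16), the third is a sum of terms of size $O(|\Gamma_i\circ z|\,|\hat R_i\circ\hat R'_i|)$ or $O(|\Gamma_i\circ R_i|\,|R_i'\circ z|)$. The hats are permitted because column $i$ of $\Gamma$ is zero. These terms are negligible.

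4. By (16), the fourth is a sum of negligible terms of size $O(|\zeta\circ R_i|\,|\hat R'_i\circ\hat R''_i|)$, together with the single summand $\zeta_i\,\psi'''(y_i)\,R_{ii}R'_{ii}R''_{ii}$.

For $F=v\cdot g$, nothing remains. Taking $t=1$ gives $P_b\,\mathbb E\,wg^T=o(1)$.

For $F=v\cdot w$, the remaining summand contributes $d_i(t)v_i$ to (20), where $d_i(t)$ does not depend on $v$. Taking $v$ to be the $i$th coordinate vector and using (19) shows that $d_i(t)=k_b(t)+o(1)$. Hence
$$P_b\,\mathbb E\,w(g)w(g_t)^T=k_b(t)P_b+o(1).$$
The matrix $\mathbb E\,w(g)w(g_t)^T$ is symmetric, because $(g,g_t)$ is exchangeable. Combined with the induction hypothesis, these two estimates give (17) for $b$. ∎
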